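# Integrated Risk for Distance-Based Boundary Regression with a Known Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distance-based rule estimates a bivariate regression function at a boundary point from the outcomes and their distances to that point. Under supremum loss and an unknown rough design, such rules cannot beat $(\log n/n)^{1/4}$, however smooth the regression function is. This paper asks how much of the boundary is affected, and whether knowing the design helps. One known density, depending on $n$ and arbitrarily close to uniform, makes all but an arbitrarily small fraction of a straight edge hard at the scale $n^{-1/4}$. This happens in a Gaussian model with a single unknown parameter. For $q$-smooth regression functions and $\beta$-smooth densities, $0\le\beta\le q-1$, the minimax $L^s$ risk on a straight segment away from corners has order

$$\left(\frac{\min\{s,\log n\}}{n}\right)^{(1+\beta)/(4+2\beta)},$$

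uniformly in $1\le s\le\infty$. The order is the same for an unknown design and for the least favourable known design. The exceptional fraction cannot be removed. For $q\ge2$, $\beta=0$ and any $\zeta>0$, the easiest point of a window of length $W\in[n^{-1/4},n^{-1/7-\zeta}]$ has risk of order $(nW)^{-1/3}$ under the least favourable known design.

## 1 Introduction

In a boundary discontinuity design, treatment changes across a curve in the plane, and the estimand is a function on that curve. A common way to estimate it at a point $x$ is to replace each unit's location by its distance to $x$ and apply a univariate method [Keele and Titiunik, 2015]. Cattaneo et al. [2026], henceforth CTY, proved that this compression limits the minimax uniform rate to $n^{-1/4}$ at every smoothness level. CausalSmith [2026], henceforth CS, raised the bound to $(\log n/n)^{1/4}$. CS also extended it to rules that vary with $x$ and to rules that observe the treatment side.

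The hard family of CS has two special features. Its members have different design densities, because each regression bump is hidden by a tilt of the density around a query point. It is also shown to be hard only at the finitely many centres of those tilts. The barrier might therefore disappear under integrated loss, or once the analyst knows the population density, for example from a census. This paper asks:

*On how much of the boundary can a single known design impose the distance barrier?*

On a straight edge, the answer is almost all of it, but not all of it.

Theorem 1 constructs, for each large $n$, a nearly uniform density and a one-parameter family of smooth regression functions. Under one prior on the parameter, every distance-based rule has risk at least of order $n^{-1/4}$ at every point outside a set of arbitrarily small length. The same construction yields the logarithm under supremum loss. That logarithm thus needs neither an unknown design nor many unknown bumps.

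Theorem 2 determines the minimax $L^s$ risk on a straight segment for all $s$ and all design smoothness levels $0\le\beta\le q-1$. In the worst case, the rate depends on how smooth the design is and not on whether it is known. Theorem 4 gives the case $\beta=0$ for the signed-distance class of CS.

Theorem 3 shows that the exceptional set is necessary. Suppose $q\ge2$ and the known density is continuous and bounded above and below. Then the points that are hard at the scale $n^{-1/4}$ contain no interval longer than a constant times $n^{-1/4}$. For windows of length $W\in[n^{-1/4},n^{-1/7-\zeta}]$, the worst-case risk at the easiest point has exact order $(nW)^{-1/3}$.

The construction rests on a symmetry. Write $z=(a,t)$, let the edge be $t=0$, and identify $x$ with $(x,0)$. Under a uniform design, distances to $x$ cannot distinguish a regression function from its mirror image in the line $a=x$. This is harmless, since the two agree at $x$. Now consider the identity

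$$\|z-x\|^2=(a-x-\delta)^2+(t^2+2\delta a)-2\delta x-\delta^2. \tag{1}$$

Along any parabola $t^2+2\delta a=\text{const}$, the distance to $x$ is symmetric about $a=x+\delta$, for all $x$ at once. A design layered along these parabolas moves every mirror by $\delta$, and mirror images then differ by order $\delta$ at $x$. Such a design cannot stay bounded away from zero near the edge. We repair this by resetting the layers periodically at every scale. Vanishing moments make the resets nearly invisible from a Cantor-type set of almost full length.

Section 2 reviews earlier work. Sections 3 and 4 define the experiments, Section 5 states the results, and Section 6 discusses them. The proofs are in the appendices.

## 2 Related Literature

The closest results are Theorem 6 of CTY and Theorems 1–3 of CS. All concern supremum loss over classes in which the design varies. CTY also show that distance-based local polynomials have first-order bias near kinks. Table 1 lists the increments made here.

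| Topic | Nearest earlier result | This paper |
|---|---|---|
| Loss | CS, Theorems 1–2: supremum loss | Sharp order for every $L^s$ loss on a straight segment |
| Hard family | CS, Lemma 2: a hypercube of regression functions and densities | One known density, one parameter, Gaussian noise |
| Hard points | CS, Lemma 2: finitely many centres | Almost the whole edge, but no long interval when $q\ge2$ |
| Signed distances | CS, Theorems 3–4: supremum loss, conditional upper bound | Every $L^s$ loss, both bounds unconditional |

Table 1: Comparison with the nearest lower bounds.

When locations are observed, the optimal rates are $n^{-q/(2q+2)}$ for integrated loss and $(\log n/n)^{q/(2q+2)}$ for supremum loss [Stone, 1982]. Sawada et al. [2024] develop location-based estimators for boundary designs. Okuno and Shimodaira [2020] and Cao et al. [2021] show that extrapolation in the distance attains the usual pointwise rates at interior points when the design is smooth. Our upper bound in Theorem 2 is a routine combination of that idea with the median-of-means device [Nemirovsky and Yudin, 1983]. The new content is in the lower bounds and in Theorem 3.

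Several ingredients have classical sources. Identity (1) expresses the constant subnormal of a parabola. Reflection is the basic obstruction to inverting circular means with centres on a line [Agranovsky and Quinto, 1996]. Prescribing the derivative of a small function outside a small set is the idea of the Lusin-type theorem of Alberti [1991]. The second-moment bound for an average of likelihood ratios is standard in minimax testing [Ingster and Suslina, 2003].

## 3 Setup: Distance-Compressed Regression with a Known Design

**Definition 1** (Geometry). The support is $\mathcal X=[-1/2,1/2]\times[0,1]$, a translate of the square used by CS. Fix $r_0\in(0,1/4]$ and let $I=[-1/2+r_0,\,1/2-r_0]$, viewed as a segment of the bottom edge. Upper half-discs of radius $r_0$ centred on $I$ lie in $\mathcal X$. The length of a set $A$ is $|A|$.

**Definition 2** (Smoothness). Let $\|g\|_{(0)}$ be the supremum norm. For $\beta>0$ and $j=\lceil\beta\rceil-1$, let $\|g\|_{(\beta)}$ be the largest of the supremum norms of $g,\nabla g,\dots,\nabla^jg$ and the $(\beta-j)$-Hölder seminorm of $\nabla^jg$.

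**Definition 3** (Designs and laws). Fix an integer $q\ge1$ and $L\ge4$. The class $\mathcal F_\beta$ consists of the continuous densities $f$ on $\mathcal X$ with $f\ge1/L$ and $\|f\|_{(\beta)}\le L$. The class $\mathcal P(f)$ consists of the laws of $(Y,X)$ such that:

- $X$ has density $f$;
- $\mu(z)=\mathbb E[Y\mid X=z]$ satisfies $\|\mu\|_{(q)}\le L$;
- the conditional variance is continuous with values in $[1/L,L]$.

Each $\mathcal P(f)$ is contained in the class $\mathcal P_{\rm NP}(L,q)$ of CTY and CS. Their density condition is the case $\beta=0$.

**Definition 4** (Rules). For an i.i.d. sample, put $V_n(x)=((Y_i,\|X_i-x\|):i\le n)$. A *rule* is $\hat\mu(x)=T(x,V_n(x))$ with $T$ Borel. It is a *common-map rule* if $T$ does not depend on its first argument.

**Definition 5** (Risks). For $1\le s\le\infty$, the known-design and common-map risks are

$$R^{\rm kn}_{n,s}=\sup_{f\in\mathcal F_\beta}\ \inf_{T}\ \sup_{P\in\mathcal P(f)}\mathbb E_P\|\hat\mu-\mu\|_{L^s(I)},$$

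$$R^{\rm cm}_{n,s}=\inf_{T\text{ common-map}}\ \sup_{f\in\mathcal F_\beta}\ \sup_{P\in\mathcal P(f)}\mathbb E_P\|\hat\mu-\mu\|_{L^s(I)}.$$

The pointwise known-design risk is $\varrho_n(x;f)=\inf_T\sup_{P\in\mathcal P(f)}\mathbb E_P|\hat\mu(x)-\mu(x)|$.

The rule in $R^{\rm kn}_{n,s}$ may depend on $f$, so $R^{\rm kn}_{n,s}\le R^{\rm cm}_{n,s}$.

**Definition 6** (Rate). Put $\gamma=1+\beta$ and $\psi_n(u)=(u/n)^{\gamma/(2\gamma+2)}$.

Constants $c,C$ and sample-size thresholds may depend on $q,L,\beta,r_0$, and on $\varepsilon,\zeta,p$ where these appear. They never depend on $n,u,s,W$ or the density.

## 4 Setup: Signed-Distance Designs

In the signed experiment, the support is split into known treated and control regions with interface $\mathcal B$. A rule also observes the region of each unit. The target is $\tau=\mu_1-\mu_0$ on $\mathcal B$, where $\mu_0,\mu_1$ are the potential-outcome regressions. We use two facts about the class $\mathcal P_{12}(p,\nu,L)$ in Definition 22 of CS.

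- **(Envelopes.)** The support lies in $[-L,L]^2$ and $1/L\le f\le L$. Both regressions are bounded by $L$ and $L$-Lipschitz. The conditional variances and the length of $\mathcal B$ are at most $L$. Each region has area at least $h^2/L$ in every disc of radius $h\le1/L$ centred on $\mathcal B$.
- **(Fixed rectangle.)** Take support $[-3,3]^2$ and treated region $[-1,1]\times[0,2]$. The proof of Lemma 6 of CS verifies the design and geometry clauses of the class for $L\ge L_0(p)$, where $L_0(p)\ge48$. It uses only that the density is continuous with values in $[1/48,5/144]$.

## 5 Main Results

The first theorem describes the hard experiment. Its parameter set is $\Theta=[-1/2,1/2]$.

**Theorem 1** (Barrier on Most of the Edge). *Let $q\ge1$, $L\ge4$, $\beta\ge0$ and $0<\varepsilon\le1/4$. There is $c\in(0,1)$ such that, for all large $n$ and every $u\in[1,\log n]$, there exist:*

- *a $C^\infty$ density $f$ on $\mathcal X$ with $\|f-1\|_{(\beta)}\le\varepsilon$;*
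- *a closed set $E\subset I$ with $|I\setminus E|\le\varepsilon$;*
- *laws $P_\vartheta\in\mathcal P(f)$, $\vartheta\in\Theta$, under which $Y\mid X\sim N(\mu_\vartheta(X),1)$.*

*These objects depend on $n$ and $u$. Every rule, even one chosen with knowledge of them, satisfies*

$$\int_\Theta P_\vartheta\{|\hat\mu(x)-\mu_\vartheta(x)|\ge c\psi_n(u)\}\,d\vartheta\ge ce^{-u}\qquad\text{for every }x\in E, \tag{2}$$

*and*

$$\sup_{\vartheta\in\Theta}P_\vartheta\Big\{\big|\{x\in I:|\hat\mu(x)-\mu_\vartheta(x)|\ge c\psi_n(u)\}\big|\ge ce^{-u}\Big\}\ge\frac14. \tag{3}$$

With $\beta=0$ and $u=1$, inequality (2) gives Bayes risk at least of order $n^{-1/4}$ at every point of $E$. Since $r_0$ and $\varepsilon$ are arbitrary, $E$ can fill any fixed fraction of the edge below one. With $\beta=0$ and $u=\log n$, inequality (3) gives the scale $(\log n/n)^{1/4}$ of CS.

**Theorem 2** (Integrated Frontier). *Let $q\ge1$, $L\ge4$ and $0\le\beta\le q-1$. For all large $n$ and all $s\in[1,\infty]$,*

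$$c\,\psi_n(\min\{s,\log n\})\le R^{\rm kn}_{n,s}\le R^{\rm cm}_{n,s}\le C\,\psi_n(\min\{s,\log n\}).$$

*When $\beta=0$, the same holds with $I$ replaced by the whole perimeter of $\mathcal X$.*

The exponent reaches the location-based value $q/(2q+2)$ only at $\beta=q-1$.

**Theorem 3** (Easiest Point of a Window). *Let $q\ge2$, $L\ge4$ and $\zeta>0$. For all large $n$ and every interval $J\subset I$ of length $W\in[n^{-1/4},n^{-1/7-\zeta}]$,*

$$c(nW)^{-1/3}\le\sup_{f\in\mathcal F_0}\ \inf_{x\in J}\varrho_n(x;f)\le C(nW)^{-1/3}.$$

*The lower bound holds for all $W\in[n^{-1/4},|I|]$.*

Take $W=An^{-1/4}$ with $A$ a large constant. For every known design in $\mathcal F_0$, every such window contains a point with risk at most $CA^{-1/3}n^{-1/4}$. So for $q\ge2$, $\beta=0$ and $u=1$, the set $E$ in Theorem 1 must have gaps throughout the edge.

**Theorem 4** (Signed Integrated Frontier). *Let $p\ge0$ be an integer, $\nu\ge2$ and $L\ge L_0(p)$. The minimax expected $L^s(\mathcal B)$ loss for estimating $\tau$ from signed distances over $\mathcal P_{12}(p,\nu,L)$ has order $(\min\{s,\log n\}/n)^{1/4}$, uniformly in $s\in[1,\infty]$. The lower bound holds on a one-parameter subfamily, depending on $n$ and $s$, with the fixed rectangular geometry and a single density.*

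## 6 Discussion and Extensions

The hard experiment has a straight edge, a known and nearly uniform design, homoskedastic Gaussian noise, and one unknown parameter. The barrier therefore requires no kink and no uncertainty about the design. It arises because each query point confuses $\vartheta$ with its own mirror image $2(x+\delta)-\vartheta$.

The confused pair changes from point to point, so the usual reduction to a hypercube is not available. Lemma 3 uses instead the fact that all these reflections preserve Lebesgue measure in $\vartheta$. The logarithm under supremum loss appears because distant query points try to resolve their ambiguities from nearly independent evidence.

**Open questions.** The construction uses a straight segment, and we do not know the known-design integrated rate on a boundary that is curved everywhere. The hard density depends on $n$, so the theorems do not describe the asymptotics of any one fixed density. For windows longer than $n^{-1/7}$, we have no upper bound matching $(nW)^{-1/3}$.

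# Appendices

## A Displaced-Mirror Design

The first lemma builds a weight under which, given the distance to $x$, the horizontal coordinate is nearly symmetric about $x+\delta$. Write $\|g\|_{C^9}=\max_{j\le9}\|g^{(j)}\|_\infty$.

**Lemma 1** (Displaced Mirror). *Fix $\beta\ge0$ and $\varepsilon\in(0,1/4]$. There are $c_0,C_0>0$ such that, whenever*

$$0<\ell\le1,\qquad D\ge12\ell,\qquad 0<\delta\le c_0\ell^2/D,$$

*there are $F\in C^\infty(\mathbb R\times[0,\infty))$ and a closed set $E\subset\mathbb R$ with the following properties.*

*(a) $|F-1|\le1/2$, $\ \|F-1\|_{(\beta)}\le C_0\delta D\ell^{-2-\beta}$, and $F=1$ for $t\le\ell/2$.*

*(b) $[-D,D]\subset E$ and $|[-1,1]\setminus E|\le\varepsilon$.*

*(c) For every $x\in E$, $r\in(0,1]$ and odd $g\in C^9(\mathbb R)$,*

$$\left|\int_0^\pi g(r\cos\theta-\delta)\,F(x+r\cos\theta,r\sin\theta)\,d\theta\right|\le C_0\|g\|_{C^9}\,\delta\,(1+r/\ell)^{-3}.$$

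*Proof. Step 1: scales and resets.* For $k\ge0$ put

$$\rho_k=8^k\ell,\qquad D_k=16^kD,\qquad \Lambda_k=\frac{48}{\varepsilon}32^kD,\qquad \alpha_k=\frac{\delta\Lambda_k}{\rho_k^2}=2^{-k}\alpha_0.$$

Then $D_k\ge12\rho_k$ and $\delta\le\alpha_k\rho_k$. Since $\alpha_0\le48c_0/\varepsilon$, we may take $\alpha_0$ below any absolute constant.

Take the $2\Lambda_k$-periodic sawtooth equal to $a$ on $(-\Lambda_k,\Lambda_k)$. Let $A_k$ be its convolution with a fixed even mollifier rescaled to $[-D_k,D_k]$. Then

$$|A_k|\le\Lambda_k,\qquad |A_k^{(j)}|\le C_j\Lambda_kD_k^{-j}. \tag{4}$$

Let $E$ be the set of points that, for every $k$, lie at distance at least $3D_k$ from all odd multiples of $\Lambda_k$. For $x\in E$,

$$A_k(x+\xi)=A_k(x)+\xi\qquad(|\xi|\le2D_k). \tag{5}$$

Since $3D_k\le\Lambda_k/2$, the set $E$ contains $[-\Lambda_0/2,\Lambda_0/2]$. The interval removed around $j\Lambda_k$ meets $[-1,1]$ only if $1\le|j|\le2/\Lambda_k$. The removed length in $[-1,1]$ is therefore at most $\sum_k24D_k/\Lambda_k=\varepsilon$. This proves (b).

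*Step 2: the layers.* Choose $\eta\in C^\infty[0,\infty)$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, with

$$\int_0^\infty v^{j-1/2}\eta(v)\,dv=0,\qquad j=0,\dots,7.$$

This is possible because these powers are linearly independent on $(1,2)$. Put $\omega(v)=v^{-1/2}\{\eta(v/64)-\eta(v)\}$ for $v>0$, and $\omega(v)=0$ otherwise. Then $\omega$ is smooth, is supported in $[1,128]$, and has vanishing moments of orders $0,\dots,7$. With $\omega_k(v)=\rho_k^{-1}\omega(v/\rho_k^2)$, define

$$F(a,t)=\eta(t^2/\ell^2)+\sum_{k\ge0}t\,\omega_k\big(t^2+2\delta A_k(a)\big).$$

At $\delta=0$ this telescopes to $1$. Hence $F-1=\sum_kG_k$, where

$$G_k(\rho_ka,\rho_kt)=t\{\omega(t^2+2\tilde A_k(a))-\omega(t^2)\},\qquad \tilde A_k(a)=\delta\rho_k^{-2}A_k(\rho_ka).$$

By (4), $|\tilde A_k^{(j)}|\le C_j\alpha_k$. So $G_k$ vanishes unless $\rho_k/2<t<12\rho_k$, and $\|\nabla^jG_k\|_\infty\le C_j\alpha_k\rho_k^{-j}$. Summing gives $\|\nabla^j(F-1)\|_\infty\le C_j\alpha_0\ell^{-j}$ for every $j$. Interpolation between consecutive $j$ proves (a).

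*Step 3: one integral per layer.* Fix $x\in E$, $r\le1$ and an odd $g$ with $\|g\|_{C^9}=1$. Treat the bottom layer as $k=-1$, with

$$\omega_{-1}(v)=v^{-1/2}\eta(v/\ell^2)\mathbf 1\{v>0\},\qquad A_{-1}=0,\qquad \rho_{-1}=\ell,\qquad D_{-1}=12\ell.$$

For $0\le d\le\delta$ set

$$M_k(d)=\int_{\mathbb R}g(\xi-d)\,\omega_k(Q(\xi))\,d\xi,\qquad Q(\xi)=r^2-\xi^2+2dA_k(x+\xi).$$

The integrand vanishes for $|\xi|\ge r$; for $k\ge0$ this is because $2d|A_k|<\rho_k^2$. The substitution $\xi=r\cos\theta$ has $|d\xi|=t\,d\theta$. It shows that the integral in (c) equals $\sum_{k\ge-1}M_k(\delta)$. By oddness, $M_k(0)=0$.

*Step 4: circles that meet no reset.* Let $k\ge0$, $r\le2D_k$ and $d=\delta$. By (5), on $|\xi|\le2D_k$ the function $Q$ equals

$$Q_0(\xi)=r^2+\delta^2+2\delta A_k(x)-(\xi-\delta)^2.$$

Both $Q$ and $Q_0$ are below $\rho_k^2$ outside that interval. For $Q_0$ this holds at the endpoints, and $Q_0$ decreases away from them. So $Q$ may be replaced by $Q_0$ in $M_k(\delta)$. The integrand is then odd about $\xi=\delta$, and $M_k(\delta)=0$.

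*Step 5: larger circles.* Let $k\ge-1$ and $r>2D_k$. Suppose that $\varpi\in L^1$ is supported in $[0,128\rho_k^2]$ and has vanishing moments of orders $0,\dots,7$. Suppose also that $|H^{(j)}|\le H_0D_k^{-j}$ on $[-2r,2r]$ for $j\le8$. We claim that

$$\left|\int H(\xi)\,\varpi(Q(\xi))\,d\xi\right|\le\frac{CH_0\|\varpi\|_{L^1}}{r}\left(\frac{\rho_k^2}{rD_k}\right)^8. \tag{6}$$

Write $Q=r^2-\xi^2+e$. By (4), $|e^{(j)}|\le C_j\alpha_0D_k^{2-j}$. For small $\alpha_0$, this gives $|e|\le r^2/4$ and $|e'|\le r/2$. Hence $Q\ge r^2/2>128\rho_k^2$ for $|\xi|\le r/2$, and $Q<0$ for $|\xi|\ge2r$.

On each of the two remaining intervals, $|Q'|\ge r/2$ and $|Q^{(j+1)}|\le C_jrD_k^{-j}$. It follows that $|(1/Q')^{(j)}|\le C_jr^{-1}D_k^{-j}$. Substituting $v=Q(\xi)$ turns the integral over that interval into $\int\Phi(v)\varpi(v)\,dv$, where $\Phi=(H/|Q'|)\circ Q^{-1}$. Since $d/dv=(1/Q')\,d/d\xi$,

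$$|\Phi^{(8)}|\le CH_0r^{-1}(rD_k)^{-8}.$$

Subtracting the degree-seven Taylor polynomial of $\Phi$ at $0$ proves (6).

*Step 6: summation.* Continue to assume $r>2D_k$, so that $D_k\le1$. We have

$$M_k'(d)=-\int g'(\xi-d)\,\omega_k(Q)\,d\xi+2\int g(\xi-d)A_k(x+\xi)\,\omega_k'(Q)\,d\xi,$$

where the second term is absent for $k=-1$. In the first term, (6) applies with $H_0=1$ and $\|\omega_k\|_{L^1}\le C\rho_k$. In the second, $|g(\xi-d)|\le3r$ and $|g^{(j)}|\le1\le rD_k^{-j}$ for $j\ge1$. So (6) applies with $H_0=Cr\Lambda_k$ and $\|\omega_k'\|_{L^1}\le C/\rho_k$. The moments of $\omega_k'$ vanish by integration by parts.

Integrate over $d\in[0,\delta]$ and use $r^{-8}\le r^{-3}D_k^{-5}$. For $k\ge0$ this gives

$$|M_k(\delta)|\le C\delta\,\frac{\Lambda_k}{\rho_k}\left(\frac{\rho_k^2}{rD_k}\right)^8\le C\delta\,\frac{\Lambda_k\rho_k^{15}}{r^3D_k^{13}}\le C\delta\,4^{-k}(\ell/r)^3.$$

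Likewise $|M_{-1}(\delta)|\le C\delta(\ell/r)^9$ for $r>24\ell$. For $r\le24\ell$, use $|M_{-1}'|\le\pi\|\eta\|_\infty$. Together with Step 4, these bounds sum to (c). ∎

## B Reflection Lower Bound

Put $w=r_0/4$. Fix an even $b\in C^\infty(\mathbb R)$ supported in $[-w,w]$, with $b'\le-b_0<0$ on $[w/8,3w/4]$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,w^2/2]$ and to $0$ on $[w^2,\infty)$. For $0<\delta\le w^2/8$ and $\vartheta\in\Theta$, define the sliding bump

$$\mu_\vartheta(a,t)=\tfrac12+b(a-\vartheta)\,\chi(t^2+2\delta a).$$

Scale $b$ so that $\|\mu_\vartheta-1/2\|_{(q)}\le1/4$ on $\mathbb R^2$ for all such $\delta$ and $\vartheta$.

Let $(F,E)$ be a pair from Lemma 1, or a horizontal translate of one, and put $f=F/\int_{\mathcal X}F$. Under $P_\vartheta$, $X$ has density $f$ and $Y\mid X$ has density $\phi(\cdot\mid\mu_\vartheta(X))$. Here $\phi(\cdot\mid m)$ is either $N(m,1)$ or Bernoulli$(m)$.

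Call $(\vartheta,x)$ *admissible* if $x\in E\cap I$ and $w/4\le|\vartheta-x-\delta|\le w/2$. Put $\vartheta^x=2(x+\delta)-\vartheta$. For fixed $x\in E\cap I$, the admissible $\vartheta$ form a subset of $\Theta$ of length $w/2$. The reflection $\vartheta\mapsto\vartheta^x$ preserves this set and Lebesgue measure.

**Lemma 2** (Reflected Pairs). *If $(\vartheta,x)$ is admissible, then $|\mu_\vartheta(x)-\mu_{\vartheta^x}(x)|\ge2b_0\delta$. The law of $V_n(x)$ under $P_{\vartheta^x}$ has a likelihood ratio $Z_{\vartheta,x}$ with respect to its law under $P_\vartheta$. If $(\vartheta,x')$ is also admissible, then*

$$\mathbb E_\vartheta[Z_{\vartheta,x}Z_{\vartheta,x'}]\le\exp\{\lambda(1+|x-x'|/\ell)^{-3}\},\qquad \lambda=C_1n\delta^2\ell^2, \tag{7}$$

*where $C_1$ does not depend on $n,\ell,D$ or $\delta$.*

*Proof.* Put $v=\vartheta-x-\delta$. The two regression values at $x$ are $\frac12+b(v+\delta)$ and $\frac12+b(v-\delta)$. This gives the separation.

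Both regression functions equal $1/2$ outside the disc of radius $3w<r_0$ about $x$. So the two laws of $(Y,\|X-x\|)$ agree on distances above $r_0$. For $r\le r_0$, write $z_\theta=(x+r\cos\theta,r\sin\theta)$. The density under $P_\vartheta$ is

$$p_\vartheta(y,r)=r\int_0^\pi\phi(y\mid\mu_\vartheta(z_\theta))\,f(z_\theta)\,d\theta.$$

Define

$$\Pi(\xi)=\phi\big(y\mid\tfrac12+b(\xi-v)\,\chi(r^2+2\delta x+\delta^2-\xi^2)\big).$$

At $\xi=r\cos\theta-\delta$, identity (1) and the evenness of $b$ give

$$\phi(y\mid\mu_\vartheta(z_\theta))=\Pi(\xi),\qquad \phi(y\mid\mu_{\vartheta^x}(z_\theta))=\Pi(-\xi).$$

With $m$ ranging over $[1/4,3/4]$, put $\phi_-(y)=\inf_m\phi(y\mid m)$ and $\phi_+(y)=\max_{j\le9}\sup_m|\partial_m^j\phi(y\mid m)|$. The function $g(\xi)=\Pi(-\xi)-\Pi(\xi)$ is odd and satisfies $\|g\|_{C^9}\le C\phi_+(y)$. Also $p_\vartheta(y,r)\ge cr\phi_-(y)$. By Lemma 1(c), the function $\kappa_x=p_{\vartheta^x}/p_\vartheta-1$ obeys

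$$|\kappa_x(y,r)|\le C\,\frac{\phi_+(y)}{\phi_-(y)}\,\delta\,(1+r/\ell)^{-3}.$$

Both outcome models have $\int\phi_+^3/\phi_-^2<\infty$. In the Gaussian case this follows from $\phi_+\le Ce^{-y^2/2+2|y|}$ and $\phi_-\ge ce^{-y^2/2-|y|}$. Therefore

$$\mathbb E_\vartheta|\kappa_x\kappa_{x'}|\le C\delta^2\int_{\mathbb R^2}\Big(1+\frac{\|z-x\|}{\ell}\Big)^{-3}\Big(1+\frac{\|z-x'\|}{\ell}\Big)^{-3}dz\le C_1\delta^2\ell^2\Big(1+\frac{|x-x'|}{\ell}\Big)^{-3}.$$

The last step uses that one of the two distances is at least $|x-x'|/2$. Finally, $Z_{\vartheta,x}=\prod_i\{1+\kappa_x(Y_i,\|X_i-x\|)\}$ and $\mathbb E_\vartheta\kappa_x=0$. The left side of (7) thus equals $(1+\mathbb E_\vartheta\kappa_x\kappa_{x'})^n$. ∎

**Lemma 3** (Reflection Inequality). *For any rule, let $B_\vartheta=\{x\in I:|\hat\mu(x)-\mu_\vartheta(x)|\ge b_0\delta\}$.*

*(a) For every $x\in E\cap I$, $\ \int_\Theta P_\vartheta(x\in B_\vartheta)\,d\vartheta\ge we^{-\lambda}/16$.*

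*(b) Let $\mathfrak m$ be a probability measure on $E\cap I$ giving mass at most $16\ell$ to each interval of length $\ell$. If $e^\lambda\le\ell^{-1/2}$ and $\ell$ is below a constant, then*

$$\sup_\vartheta P_\vartheta\{\mathfrak m(B_\vartheta)\ge\pi_0\}\ge\tfrac14,\qquad\text{where }\pi_0=(w/16)^2e^{-\lambda}.$$

*Proof.* Let $(\vartheta,x)$ be admissible. By the separation in Lemma 2, $x\in B_\vartheta\cup B_{\vartheta^x}$ for every sample. The event $\{x\in B_\vartheta\}$ depends only on $V_n(x)$. Hence

$$1\le P_{\vartheta^x}(x\in B_{\vartheta^x})+\mathbb E_\vartheta[Z_{\vartheta,x}\mathbf 1\{x\in B_\vartheta\}]. \tag{8}$$

By (7) and Cauchy–Schwarz, the last term is at most $\{e^\lambda P_\vartheta(x\in B_\vartheta)\}^{1/2}$. So the two error probabilities sum to at least $e^{-\lambda}/4$. Integrating over admissible $\vartheta$ proves (a).

For (b), let $S_\vartheta$ be the set of $x$ admissible with $\vartheta$. Integrate (8) against $d\vartheta\,\mathfrak m(dx)$, and substitute $\vartheta\mapsto\vartheta^x$ in the first term. This gives

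$$\frac w2\le\int_\Theta\mathbb E_\vartheta\left[\int_{S_\vartheta\cap B_\vartheta}(1+Z_{\vartheta,x})\,\mathfrak m(dx)\right]d\vartheta. \tag{9}$$

When $\mathfrak m(B_\vartheta)<\pi_0$, the inner integral is at most $\pi_0+(\pi_0\int_{S_\vartheta}Z_{\vartheta,x}^2\,d\mathfrak m)^{1/2}$. This bound has expectation at most $2(\pi_0e^\lambda)^{1/2}=w/8$.

Otherwise, the inner integral is at most $2\mathfrak m(S_\vartheta)+|\Xi|$, where $\Xi=\int_{S_\vartheta}(Z_{\vartheta,x}-1)\,d\mathfrak m$. By (7) and the inequality $e^{\lambda y}-1\le ye^\lambda$ for $y\in[0,1]$,

$$\mathbb E_\vartheta\Xi^2\le e^\lambda\iint(1+|x-x'|/\ell)^{-3}\,d\mathfrak m\,d\mathfrak m\le C\ell e^\lambda\le C\ell^{1/2}.$$

So $\mathbb E_\vartheta|\Xi|\le w/8$ for small $\ell$. Since $\int_\Theta\mathfrak m(S_\vartheta)\,d\vartheta=w/2$, inequality (9) yields

$$w/2\le w\sup_\vartheta P_\vartheta\{\mathfrak m(B_\vartheta)\ge\pi_0\}+w/4.\qquad∎$$

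## C Radial Estimators and Upper Bounds

**Lemma 4** (Median Radial Estimator). *Let $0\le\beta\le q-1$, $s\in[1,\infty]$ and $u=\min\{s,\log n\}$. For large $n$, one common-map rule satisfies $\mathbb E_P\|\hat\mu-\mu\|_{L^s(I)}\le C\psi_n(u)$ for all $f\in\mathcal F_\beta$ and $P\in\mathcal P(f)$. For $\beta=0$, the bound holds on the whole perimeter.*

*Proof. Step 1: the estimator.* For $\beta=0$, take $K(v)=(1-v)_+$. For $\beta>0$, take a Lipschitz $K$ on $[0,\infty)$, supported in $[0,1]$, with $\int K(v)v\,dv=1$ and $\int K(v)v^{1+j}dv=0$ for $1\le j\le2q$. Put $h=(u/n)^{1/(2\gamma+2)}$, and let $B$ be the least odd integer with $B\ge2u$.

Form $B$ disjoint blocks of $\lfloor n/B\rfloor$ observations. In each block, let $\hat N$ and $\hat S$ be the averages of $h^{-2}K(\|X_i-x\|/h)$ and $h^{-2}K(\|X_i-x\|/h)Y_i$. For large $n$ we have $\mathbb E\hat N\ge c_*$ for a constant $c_*>0$. For $\beta=0$, this is because the support has area at least $ch^2$ within distance $h/2$ of $x$. For $\beta>0$, it is because $\mathbb E\hat N=\pi f(x)+o(1)$ uniformly on $I$. Let $\hat\mu(x)$ be the median over blocks of $\hat S/\max\{\hat N,c_*\}$.

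*Step 2: one block.* The error of a block is at most

$$c_*^{-1}\{|\hat S-\mu(x)\hat N|+L|\hat N-\mathbb E\hat N|\}.$$

The mean of $\hat S-\mu(x)\hat N$ is $O(h^\gamma)$. For $\beta=0$ this follows from the Lipschitz bound. For $\beta>0$, Taylor expansion writes $\{\mu(z)-\mu(x)\}f(z)$ as a polynomial in $z-x$ plus $O(\|z-x\|^\gamma)$. The polynomial has no constant term and degree at most $2q$, so $K$ annihilates it on the half-disc. Both variances are $O(u/(nh^2))=O(h^{2\gamma})$. Each block thus has mean squared error at most $\sigma^2$, where $\sigma=C\psi_n(u)$.

*Step 3: the median.* Chebyshev's inequality and independence give $P\{|\hat\mu(x)-\mu(x)|>y\sigma\}\le(2/y)^B$ for $y\ge2$. Since $B\ge2u$,

$$\mathbb E|\hat\mu(x)-\mu(x)|^u\le2(2\sigma)^u.$$

For $s\le\log n$, Fubini's theorem and Jensen's inequality finish the proof.

For $s>\log n$, take an $n^{-2}$-net of the query set with at most $Cn^4$ points. The expected maximum error on the net is at most $(2Cn^4)^{1/\log n}\,2\sigma\le C\sigma$. The estimator is Lipschitz in $x$ with constant $Ch^{-5}Bn^{-1}\sum_i|Y_i|$, whose expectation is $O(n^{5/4}\log n)$. The expected discretization error is therefore $o(n^{-1/2})$, which is negligible. ∎

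**Lemma 5** (An Easy Point in Every Window). *Let $q\ge2$, $f\in\mathcal F_0$, and let $J\subset I$ be an interval of length $W\in[n^{-1/4},n^{-1/7-\zeta}]$. For large $n$, some $x\in J$ has $\varrho_n(x;f)\le C(nW)^{-1/3}$.*

*Proof. Step 1: local moments.* Put $\Delta=(nW)^{-1/3}$ and $\ell=(\Delta W)^{1/2}$, so that $n\Delta^2\ell^2=1$. Fix a nonzero smooth $K\ge0$ supported in $[0,1]$. For $\rho\le r_0$ and $x\in I$, let $k_\rho(z)=\rho^{-2}K(\|z-x\|^2/\rho^2)$ and

$$(N_\rho,U_\rho,T_\rho)(x)=\int(1,\,a-x,\,t)\,k_\rho(z)f(z)\,dz.$$

These functions of $x$ are smooth and known. There is $C_2\ge1$ such that $N_\rho$ and $T_\rho/\rho$ lie in $[1/C_2,C_2]$. Also $|U_\rho^{(j)}|\le C_j\rho^{1-j}$.

With $\bar K(v)=\int_v^\infty K$, we have $U_\rho=\frac12\frac{d}{dx}\int\bar K(\|z-x\|^2/\rho^2)f(z)\,dz$. Therefore

$$\Big|\int_{J'}U_\rho(x)\,dx\Big|\le C\rho^2\qquad\text{for every interval }J'\subset I. \tag{10}$$

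*Step 2: three bandwidths.* Put $C_3=4C_2^2+2C_2$. Use the bandwidths $\rho_1=\ell$, $\rho_2=C_3C_2^2\ell$ and $\rho_3=\Delta^{1/2}$, and index the moments by $i=1,2,3$. Note that $\rho_2/\rho_3=O(W^{1/2})$ tends to zero. Since $q\ge2$,

$$\hat m_i:=\frac1{nN_i}\sum_{j\le n}k_{\rho_i}(X_j)Y_j=\mu(x)+\frac{U_i}{N_i}\partial_a\mu(x)+\frac{T_i}{N_i}\partial_t\mu(x)+\text{error}.$$

The error has $L^2(P)$ norm at most $C(\rho_i^2+n^{-1/2}\rho_i^{-1})\le C\Delta$.

For $i=1,2$, let $\theta_i=(T_i/N_i)/(T_3/N_3)$, which is at most $1/2$ for large $n$. The statistic $\hat e_i=(\hat m_i-\theta_i\hat m_3)/(1-\theta_i)$ has no normal-derivative term. It equals $\mu(x)+d_i\,\partial_a\mu(x)+O_{L^2}(\Delta)$, where $d_i(x)$ is defined by

$$U_i=(1-\theta_i)N_id_i+\varsigma T_i,\qquad \varsigma=U_3/T_3. \tag{11}$$

Let $M$ be a large constant. If $|d_1(x)|\le M\Delta$, then $\hat e_1$ has risk $O(\Delta)$. If $|d_2(x)|\ge2|d_1(x)|>0$, then $(d_2\hat e_1-d_1\hat e_2)/(d_2-d_1)$ has bounded coefficients and no derivative term. Its risk is also $O(\Delta)$. It remains to show that one of these cases occurs in $J$.

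*Step 3: a subinterval of nearly constant sign.* Suppose instead that $|d_1|>M\Delta$ and $|d_2|<2|d_1|$ throughout $J$. By continuity, $d_1$ has constant sign. After changing the signs of all $U_i$, $d_i$ and $\varsigma$ if necessary, $d_1>0$.

Let $j_0=\lceil1/\zeta\rceil$. We have $W/\rho_3=(nW^7)^{1/6}\le n^{-\zeta}$. By Taylor's theorem, $U_3/\rho_3$ is within $C/n$ on $J$ of a polynomial of degree below $j_0$. That polynomial does not change sign on some interval $J'\subset J$ of length at least $W/j_0$. Now $\rho_3/T_3\le C_2$ and $\Delta/\ell\ge n^{-1/3}$. So for large $n$, either $\varsigma\ge-\Delta/\ell$ throughout $J'$ or $\varsigma\le\Delta/\ell$ throughout $J'$.

*Step 4: contradiction.* In the first case, (11) gives $U_1\ge\{M/(2C_2)-C_2\}\Delta$ on $J'$.

In the second case, the choice of constants gives $C_3(1-\theta_1)N_1-2N_2\ge1$ and $0\le T_2-C_3T_1\le C\ell$. Hence, on $J'$,

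$$C_3U_1-U_2\ge d_1-\varsigma(T_2-C_3T_1)\ge(M-C)\Delta.$$

In either case, integrating over $J'$ and applying (10) gives

$$(cM-C)\Delta W/j_0\le C\ell^2=C\Delta W.$$

These constants do not depend on $M$, so the inequality fails for large $M$. ∎

## D Proofs of the Main Results

*Proof of Theorem 1.* Apply Lemma 1 with

$$\ell=(u/n)^{1/(2\gamma+2)},\qquad D=12\ell,\qquad \delta=c_1\ell^\gamma=c_1\psi_n(u).$$

Choose $c_1>0$ so that $12c_1\le c_0$, $\ 12C_0c_1\le\varepsilon/4$ and $C_1c_1^2\le1/(8\gamma+8)$. Then $\|F-1\|_{(\beta)}\le\varepsilon/4$, and normalization gives $\|f-1\|_{(\beta)}\le\varepsilon$. For large $n$ we have $\delta\le w^2/8$, and the Gaussian laws of Appendix B belong to $\mathcal P(f)$.

Since $u\le\log n\le n^{1/2}$,

$$\lambda=C_1c_1^2u\le\min\{u,\tfrac12\log(1/\ell)\}.$$

Replace $E$ by $E\cap I$, which has length at least $|I|-\varepsilon\ge1/4$. Lemma 3(a) gives (2). Lemma 3(b), applied to normalized Lebesgue measure on $E$, gives (3). ∎

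CS allow rules that are not jointly measurable in $x$ and the data. To cover them under supremum loss, take $\mathfrak m$ uniform on a maximal $\ell$-separated subset of $E$. This set has at least $1/(8\ell)$ points, so Lemma 3(b) applies, and only finitely many sections of the rule are used.

*Proof of Theorem 2.* Lemma 4 gives the upper bound. For the lower bound, apply Theorem 1 with $\varepsilon=1/4$ and $u=\min\{s,\log n\}$. Its density lies in $\mathcal F_\beta$. By (3), every rule satisfies

$$\sup_\vartheta\mathbb E_\vartheta\|\hat\mu-\mu_\vartheta\|_{L^s(I)}\ge\tfrac14c\,\psi_n(u)\,(ce^{-u})^{1/s}\ge\frac{c^2}{4e}\,\psi_n(u).$$

Enlarging $I$ to the perimeter can only increase the loss. ∎

*Proof of Theorem 3.* Lemma 5 gives the upper bound. For the lower bound, let $W\in[n^{-1/4},|I|]$, $\Delta=(nW)^{-1/3}$ and $\ell=(\Delta W)^{1/2}$. Then $\Delta\le W$, so $\ell\le W$.

Apply Lemma 1 with $\beta=0$, $\varepsilon=1/4$, $D=12W$ and $\delta=c_0\Delta/12$. Translate $(F,E)$ horizontally so that $J\subset E$. The normalized density takes values in $[1/3,3]$, so it lies in $\mathcal F_0$. Since $n\Delta^2\ell^2=1$, the quantity $\lambda$ is a constant. Lemma 3(a) then gives $\varrho_n(x;f)\ge c\Delta$ for every $x\in J$. ∎

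*Proof of Theorem 4.* For the upper bound, apply the $\beta=0$ estimator of Lemma 4 to each arm, multiplying the kernel by the arm indicator, and subtract. That proof uses only the envelopes listed in Section 4.

For the lower bound, take $F$ and $\mu_\vartheta$ from the proof of Theorem 1, with $q=p+1$, $\beta=0$, $\varepsilon=r_0=1/4$ and $u=\min\{s,\log n\}$. Extend $F$ by $1$ to $t<0$, which preserves smoothness, and normalize it on $[-3,3]^2$. Since $|F-1|\le1/16$, the density takes values in $[1/48,5/144]$.

Use the fixed rectangle. Given $X$, let the treated outcome be Bernoulli$(\mu_\vartheta(X))$ and the control outcome be Bernoulli$(1/2)$. The variances lie in $[3/16,1/4]$, all moments are at most $1$, and the smoothness envelope is at most $1$. By Section 4, these laws belong to $\mathcal P_{12}(p,\nu,L)$.

On the control side, the law of the signed observation does not depend on $\vartheta$. On the treated side, its density at distances up to $r_0$ is the function $p_\vartheta(y,r)$ of Lemma 2, up to the normalizing constant. At larger distances, the laws of a reflected pair agree. Lemmas 2 and 3 therefore hold with $\kappa_x=0$ for control units and with target $\tau=\mu_\vartheta-1/2$. Since $I\subset\mathcal B$, the argument for Theorem 2 completes the proof. ∎

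## References

M. L. Agranovsky and E. T. Quinto. Injectivity sets for the Radon transform over circles and complete systems of radial functions. *Journal of Functional Analysis*, 139:383–414, 1996.

G. Alberti. A Lusin type theorem for gradients. *Journal of Functional Analysis*, 100:110–118, 1991.

R. Cao, A. Okuno, K. Nakagawa, and H. Shimodaira. Improving nonparametric classification via local radial regression with an application to stock prediction. arXiv:2112.13951, 2021.

M. D. Cattaneo, R. Titiunik, and R. Yu. Estimation and inference in boundary discontinuity designs: Distance-based methods. *Journal of Econometrics*, 256:106266, 2026.

CausalSmith. Uniform expected risk for distance-based boundary regression designs. Manuscript, August 25, 2026.

Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

L. J. Keele and R. Titiunik. Geographic boundaries as regression discontinuities. *Political Analysis*, 23:127–155, 2015.

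A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

A. Okuno and H. Shimodaira. Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate. *Advances in Neural Information Processing Systems*, 33, 2020.

M. Sawada, T. Ishihara, D. Kurisu, and Y. Matsuda. Local-polynomial estimation for multivariate regression discontinuity designs. arXiv:2402.08941, 2024.

C. J. Stone. Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics*, 10:1040–1053, 1982.
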